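\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title[A corrected second-order maximum principle]
{A short proof of a corrected second-order maximum principle for singular
mean-field controls with uncontrolled diffusion}
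\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper concerns the second-order stochastic maximum principle (SMP) stated
by Guo and Xiong for singular optimal controls of generalized mean-field
systems. We show by examples that the statement is false as printed. We then
prove a corrected one under the same hypotheses: the diffusion is uncontrolled,
the dynamics are Lipschitz, the cost gradients grow linearly, and the second
derivatives in the state and its law are bounded and continuous. The corrected
SMP consists of an inequality in expectation, which keeps all the mean-field
terms, and an almost sure inequality, in which the terms coupling two
independent copies of the perturbation are absent. The proof rests on one spike
variation and an exact formula for the increment of the cost. It needs neither
a second-order variational equation nor the range theorem for vector measures.
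\end{abstract}

\maketitle

\section{Introduction}

Let the state of a system be governed by
\begin{equation}\label{state}
dX_t=b(t,X_t,\PP_{X_t},v_t)\,dt+\sigma(t,X_t,\PP_{X_t})\,dB_t,\qquad X_0=x_0,
\end{equation}
where $\PP_\xi$ is the law of $\xi$ and the control $v$ takes values in an
arbitrary set $U\subset\R^k$. A control $u$ is optimal if it minimizes
\begin{equation}\label{cost}
J(v)=\E\Big\{\int_0^Th(t,X_t,\PP_{X_t},v_t)\,dt+\Phi(X_T,\PP_{X_T})\Big\}
\end{equation}
over the admissible class $\U$ of Section 3.

The general SMP for nonconvex control sets is due to Peng \cite{Peng}.
Buckdahn, Li and Ma \cite{BLM} extended it to coefficients that depend on the
law of the state. For the problem above it says that $u_t$ minimizes the
Hamiltonian
\[
H(t,x,\mu,p,q,v)=p\,b(t,x,\mu,v)+q\,\sigma(t,x,\mu)+h(t,x,\mu,v)
\]
along the optimal state and the adjoint process $(p,q)$ of \eqref{adj1} below.
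In the next two examples this carries no information. In both, the state is
two-dimensional, $B$ is one-dimensional, $x_0=0$, $U=[-1,1]$ and $\Phi=0$.

\begin{exmp}\label{ex1}
Let $T=3$ and
\[
dX^1_t=v_t\,dt,\qquad dX^2_t=\E[X^1_t]\,dB_t,\qquad
J(v)=\E\int_0^T\Big\{\tfrac12|X^1_t|^2+\cos\big(\E[X^2_t]\big)\Big\}dt .
\]
Every control gives $\E[X^2_t]=0$, so $u\equiv0$ is the unique optimal control.
Along it $X=0$ and $(p,q)=(0,0)$, and $H=1$ for all $v\in U$.
\end{exmp}

\begin{exmp}\label{ex2}
Let $T=1$, $G(t,x)=e^{t/2}\sin x_1\cos x_2$, and
\[
dX^1_t=v_t\,dt,\qquad dX^2_t=dB_t,\qquad
h(t,x,\mu,v)=v\,G_{x_1}(t,x)\int G(t,y)\,\mu(dy).
\]
Put $g(t)=\E[G(t,X_t)]$. Since $G_t+\frac12G_{x_2x_2}=0$, It\^o's formula gives
$g'(t)=\E[v_tG_{x_1}(t,X_t)]$ a.e. Hence
$J(v)=\int_0^Tg'g\,dt=\frac12g(T)^2\ge0$, and $u\equiv0$ is optimal. Along it
$X=(0,B)$, $g=0$ and $(p,q)=(0,0)$, and $H=0$ for all $v\in U$.
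\end{exmp}

Write $\Delta f(t;v)$ for the change in a quantity $f$, evaluated along the
optimal pair, when $u_t$ is replaced by $v$ and all other arguments are kept.

\begin{definition}
The control $u$ is \emph{singular} on $V\subset U$ if, for every $v\in V$, we
have $\Delta H(t;v)=0$ for almost every $(t,\omega)$.
\end{definition}

Second-order conditions for deterministic singular controls are surveyed by
Gabasov and Kirillova \cite{GK}. Tang \cite{Tang} obtained a pointwise condition
for stochastic systems with uncontrolled diffusion, by expanding the state and
the cost to second order and using the range theorem for vector measures. Dong
and Meng \cite{DongMeng} carried this method over to recursive utilities. Zhang
and Zhang \cite{ZZ} allowed a controlled diffusion, at the price of four
variational and four adjoint equations. Guo and Xiong \cite{GX} applied Tang's
method to \eqref{state}--\eqref{cost}. Their main result
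\cite[Theorem 3.2]{GX} asserts that an optimal control which is singular on $V$
satisfies, for a.e.\ $t$, the first-order SMP and
\begin{equation}\label{GX}
\Delta H_x(t;v)\Delta b(t;v)+\tE\big[\Delta H_\mu(t;v)\Delta\tilde b(t;v)\big]
+\Delta b^*(t;v)\hat P_t\Delta b(t;v)\ge0
\end{equation}
for all $v\in U$, almost surely. Here the tilde refers to an independent copy,
and $\hat P$ solves equation \eqref{adjGX} below. (All references to \cite{GX}
are to its arXiv version.)

Our aim is a simple proof of this principle, but the statement must be repaired
first, because \emph{it is false as printed}. One defect is only a slip:
$v\in U$ should read $v\in V$. Two others remain when $V=U$. In
Example \ref{ex1}, inequality \eqref{GX} fails even after taking expectations,
so $\hat P$ is not the right adjoint process. In Example \ref{ex2} all adjoint
processes vanish and \eqref{GX} still fails with positive probability, so its
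middle term does not belong in an almost sure condition. These claims are
checked in Remark \ref{counter}.

What we prove is Theorem \ref{main}, under the hypotheses of \cite{GX}. It gives
the first-order SMP and two valid forms of \eqref{GX} for $v\in V$. One holds in
expectation and keeps all three terms, with a corrected last term. The other
holds almost surely and has no middle term. Inequality \eqref{GX} itself follows,
for $v\in V$, in the two cases of Corollary \ref{cor}, the first of which is
Tang's.

The proof has two steps. First, the adjoint process $(p,q)$ is paired with the
\emph{true} increment of the state, not with an approximation of it. The terms
that remain are already of second order, so the state is needed only to first
order, and a spike on a single interval suffices. This removes the second
variational equation and its remainder estimate, the range theorem, and the
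fundamental matrix, all of which are used in \cite{GX}. Second, the spike is
confined to an event of small probability. The terms that couple two independent
copies of the perturbation are then negligible, by the Cauchy--Schwarz
inequality.

The first step is the classical increment method of Rozonoer \cite{Roz} and of
\cite{GK}. For related work on stochastic singular controls without mean-field
terms, see Agayeva \cite{Aga} and Mansimov and Mastaliyev \cite{MM}. Defining a
second-order adjoint as a quadratic form along the linearized flow is a device
from infinite-dimensional control \cite{DuMeng,FHT}. That terms with two
independent copies can be negligible was observed in \cite{BLM}, for a different
perturbation and by different estimates. Our matrix adjoint equation
\eqref{adj2} is, up to sign conventions, equation (25) of Spille and Stannat
\cite{SS}. They treat the two-copy terms in Peng's principle by a further
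backward equation on a product space, which is not needed here.

Section 2 collects the calculus that we use, and Section 3 states the result.
Sections 4 and 5 describe the effect of a spike on the state and on the cost.
Section 6 completes the proof and returns to the examples.

\section{Preliminaries}

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\F,\PP)$, with
augmented natural filtration $(\F_t)_{t\le T}$ and $\F=\F_T$. We write
$\|\cdot\|_r$ for the norm of $L^r(\Omega)$, a star for transposition, and
juxtaposition for scalar products. The constant $K$ may change from line to
line. The copies of a random variable $\xi$ on two copies $\tilde\Omega$,
$\bar\Omega$ of $\Omega$ are $\tilde\xi$, $\bar\xi$, and $\tE$, $\bE$ integrate
over these spaces only.

Let $\mathcal P_2(\R^n)$ be the space of laws with finite second moment, with
the $2$-Wasserstein distance. Derivatives in the law are taken in the sense of
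Lions \cite{BLPR,CD}: the Fr\'echet derivative of $\xi\mapsto f(x,\PP_\xi)$ on
$L^2$ is $\eta\mapsto\E[f_\mu(x,\PP_\xi,\xi)\eta]$. The derivatives of
$f_\mu(x,\mu,y)$ are denoted by $f_{x\mu}(x,\mu,y)$, $f_{y\mu}(x,\mu,y)$ and
$f_{\mu\mu}(x,\mu,y,z)$.

Suppose that $f$ has continuous first derivatives and bounded continuous second
derivatives. It may also depend measurably on $\omega$, provided the bound is
deterministic; this dependence is never copied in the formulas below. For
$\xi,\eta\in L^2$ set
\begin{align*}
f[\xi]&=f(\xi,\PP_\xi),\qquad f'[\xi]\eta=f_x\eta+\tE[f_\mu\tilde\eta],\\
f''[\xi](\eta)&=f_{xx}(\eta,\eta)+\tE[f_{y\mu}(\tilde\eta,\tilde\eta)]
+2\tE[f_{x\mu}(\eta,\tilde\eta)]+\tE\bE[f_{\mu\mu}(\tilde\eta,\bar\eta)],\\
R_f[\xi](\eta)&=f[\xi+\eta]-f[\xi]-f'[\xi]\eta,
\end{align*}
where the derivatives are evaluated at
$(x,\mu,y,z)=(\xi,\PP_\xi,\tilde\xi,\bar\xi)$.

\begin{lemma}\label{taylor}
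For $r\ge1$ we have
$\|f''[\xi](\eta)\|_r+\|R_f[\xi](\eta)\|_r\le K\|\eta\|_{2r}^2$.
If $\eta_\e/\e\to\eta$ in $L^4$ as $\e\downarrow0$, then
$\e^{-2}R_f[\xi](\eta_\e)\to\frac12f''[\xi](\eta)$ in $L^2$.
\end{lemma}

\begin{proof}
For fixed $\omega$, the chain rule and Taylor's formula for the function
$\lambda\mapsto f[\xi+\lambda\eta](\omega)$ of one real variable give
\begin{equation}\label{tay}
R_f[\xi](\eta)=\int_0^1(1-\lambda)f''[\xi+\lambda\eta](\eta)\,d\lambda .
\end{equation}
The form $f''[\xi]$ comes from a bilinear map $L^{2r}\times L^{2r}\to L^r$ whose
norm is bounded uniformly in $\xi$. This proves the first claim, and shows that
\[
\e^{-2}R_f[\xi](\eta_\e)
=\int_0^1(1-\lambda)f''[\xi+\lambda\eta_\e](\eta)\,d\lambda+o(1)
\quad\text{in }L^2 .
\]
The coefficients of $f''[\xi+\lambda\eta_\e]$ are bounded and converge in
probability to those of $f''[\xi]$. The second claim follows by dominated
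convergence.
\end{proof}

We use two standard facts. Let $r\ge2$ and $dZ_s=\alpha_s\,ds+\kappa_s\,dB_s$ on
$[t,T]$, with $\sup_s\|Z_s\|_r<\infty$. Suppose that
$\|\alpha_s\|_r\le K\|Z_s\|_r+a_s$ and $\|\kappa_s\|_r\le K\|Z_s\|_r+c$, where
$a_s,c\ge0$. Then the Burkholder--Davis--Gundy and Gronwall inequalities give
\begin{equation}\label{gron}
\sup_{t\le s\le T}\|Z_s\|_r\le K\Big(\|Z_t\|_r+\int_t^Ta_s\,ds+c\Big).
\end{equation}
Next, let $1\le r<\infty$ and let $\varphi$ be a measurable process with
$\int_0^T\|\varphi_t\|_r\,dt<\infty$. By Lebesgue's theorem for Bochner integrals
\cite[Chapter II]{DU}, almost every $\tau\in[0,T)$ is a \emph{Lebesgue point of
$\varphi$ in $L^r$}, that is,
$\int_\tau^{\tau+\e}\|\varphi_t-\varphi_\tau\|_r\,dt=o(\e)$.

\section{Formulation of the problem and the main result}

The class $\U$ consists of the progressively measurable $U$-valued processes $v$
with $\sup_t\|v_t\|_8<\infty$. The coefficients $b,\sigma,h,\Phi$ take values in
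$\R^n$, $\R^{n\times d}$, $\R$, $\R$, respectively.

\begin{hypothesis}\label{H}
The coefficients and their derivatives are Borel functions, and
$b(\cdot,0,\delta_0,v_0)$, $\sigma(\cdot,0,\delta_0)$ are bounded for some
$v_0\in U$. With constants independent of $(t,v)$:
\begin{enumerate}
\item $b$ and $\sigma$ are Lipschitz in $(x,\mu,v)$, and $h$ is continuous
in $v$;
\item the first derivatives in $(x,\mu)$ are continuous in $(x,\mu,y)$; those of
$b,\sigma$ are bounded, and those of $h,\Phi$ are bounded by $K(1+|x|+|v|)$;
\item the second derivatives in $(x,\mu)$ of $b,\sigma,h,\Phi$ are bounded, and
continuous in $(x,\mu,y,z)$.
\end{enumerate}
\end{hypothesis}

This is \cite[Hypothesis 3.1]{GX} without differentiability in $v$. The first
sentence spells out conditions that are used tacitly there. For $v\in\U$,
equation \eqref{state} has a unique solution, and the supremum of its norm over
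$[0,T]$ lies in $L^8$.

Fix an optimal control $u$, whose cost is understood to be integrable, and let
$X$ be its state. For $f=b,\sigma,h,H$, the symbols $f(t)$, $f_x(t)$,
$f_\mu(t)$, and so on, denote values at
\[
(x,\mu,y,z)=(X_t,\PP_{X_t},\tilde X_t,\bar X_t),\qquad (p,q,v)=(p_t,q_t,u_t).
\]
Likewise $f'(t)=f'[X_t]$ and $f''(t)=f''[X_t]$, with $(t,p_t,q_t,u_t)$ frozen.
The same notation is used for $\Phi$ at time $T$. A tilde over a function of
$(\omega,\tilde\omega)$ exchanges the two variables. For example,
$\tilde b_\mu(t)=b_\mu(t,\tilde X_t,\PP_{X_t},X_t,\tilde u_t)$.

The first-order adjoint equation is
\begin{equation}\label{adj1}
-dp_t=\big\{H_x(t)+\tE[\tilde H_\mu(t)]\big\}dt-q_t\,dB_t,\qquad
p_T=\Phi_x(T)+\tE[\tilde\Phi_\mu(T)].
\end{equation}
For $n\times n$ matrices $a$ and $c=(c^1,\dots,c^d)$ put
\[
\Lambda_{a,c}(P,Q)=a^*P+Pa+\sum_{j=1}^d\big(c^{j*}Pc^j+c^{j*}Q^j+Q^jc^j\big).
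\]
With $\sigma^j$ the $j$th column of $\sigma$, the matrix adjoint equation is
\begin{equation}\label{adj2}
\left\{
\begin{aligned}
-dP_t&=\big\{\Lambda_{b_x(t),\sigma_x(t)}(P_t,Q_t)+H_{xx}(t)
+\tE[\tilde H_{y\mu}(t)]\big\}dt-Q_t\,dB_t,\\
P_T&=\Phi_{xx}(T)+\tE[\tilde\Phi_{y\mu}(T)].
\end{aligned}\right.
\end{equation}
Both equations have Lipschitz generators and square integrable data. By
\cite[Theorem 3.1]{BLP} and \cite{PP}, they therefore have unique adapted
solutions with
\[
\E\sup_t\big(|p_t|^2+|P_t|^2\big)+\E\int_0^T\big(|q_t|^2+|Q_t|^2\big)dt<\infty .
\]
Hypothesis \ref{H} gives
\begin{equation}\label{weight}
|\Delta b(t;v)|+|\Delta H_x(t;v)|+|\Delta H_\mu(t;v)|\le KN_t,\qquad
N_t:=1+|p_t|+|X_t|+|u_t|+|v| .
\end{equation}

For an $\F_t$-measurable $\xi\in L^4$, let $Y=Y^{t,\xi}$ solve the linearized
equation
\begin{equation}\label{lin}
dY_s=b'(s)Y_s\,ds+\sigma'(s)Y_s\,dB_s,\quad s\in[t,T],\qquad Y_t=\xi .
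\end{equation}
Its coefficients are bounded, so there is a unique solution with
$\E\sup_s|Y_s|^4\le K\|\xi\|_4^4$. Define
\begin{equation}\label{Pi}
\Pi_t(\xi)=\E\Big\{\Phi''(T)(Y_T)+\int_t^TH''(s)(Y_s)\,ds\Big\}.
\end{equation}
Since $H''=p\,b''+q\,\sigma''+h''$, Lemma \ref{taylor} shows that $\Pi_t$ is a
continuous quadratic form on $L^4(\F_t)$. We can now state the main result.

\begin{theorem}\label{main}
Let Hypothesis \ref{H} hold, and let $u$ be optimal and singular on $V\subset U$.
There is a set $I_0\subset[0,T]$ of full measure such that the following hold for
every $t\in I_0$.
\begin{enumerate}
\item[(i)] Almost surely, $\Delta H(t;v)\ge0$ for all $v\in U$.
\item[(ii)] For all $v\in V$,
\[
\Gamma(t;v):=\E\Big\{\Delta H_x(t;v)\Delta b(t;v)
+\tE\big[\Delta H_\mu(t;v)\Delta\tilde b(t;v)\big]\Big\}
+\Pi_t\big(\Delta b(t;v)\big)\ge0 .
\]
\item[(iii)] Almost surely, for all $v\in V$,
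\[
S(t;v):=\Delta H_x(t;v)\Delta b(t;v)+\Delta b^*(t;v)P_t\Delta b(t;v)\ge0 .
\]
\end{enumerate}
\end{theorem}

We also use the notation $\Gamma(t;v)$ for an $\F_t$-measurable $v\in L^8$. In
that case $\Delta\tilde b(t;v)$ is the copy of the whole random variable
$\Delta b(t;v)$.

For comparison, put $\hat b=b_x+\tE[\tilde b_\mu]$ and
$\hat\sigma=\sigma_x+\tE[\tilde\sigma_\mu]$. The process $\hat P$ in \eqref{GX}
is defined in \cite[(14), (15)]{GX} by
\begin{equation}\label{adjGX}
\left\{
\begin{aligned}
-d\hat P_t&=\big\{\Lambda_{\hat b(t),\hat\sigma(t)}(\hat P_t,\hat Q_t)+H_{xx}(t)
+\tE\bE\big[\tilde H_{y\mu}(t)+2\tilde H_{x\mu}(t)
+\tilde{\bar H}_{\mu\mu}(t)\big]\big\}dt-\hat Q_t\,dB_t,\\
\hat P_T&=\Phi_{xx}(T)
+\tE\bE\big[\Phi_{y\mu}(T)+2\Phi_{x\mu}(T)+\Phi_{\mu\mu}(T)\big].
\end{aligned}\right.
\end{equation}
Here $\tilde{\bar H}_{\mu\mu}(t)$ is evaluated at
$(x,y,z)=(\tilde X_t,\bar X_t,X_t)$ and $(\tilde p_t,\tilde q_t,\tilde u_t)$. The
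term $\hat Q_t\sigma_x(t)$ is misprinted in \cite{GX} as $\hat P_t\sigma_x(t)$.
This does not affect our counterexamples, in which $\sigma_x=0$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, suppose that either
\begin{enumerate}
\item[(a)] $b,\sigma,h,\Phi$ do not depend on $\mu$, or
\item[(b)] the pair $(X,u)$ is deterministic and $\hat\sigma=0$.
\end{enumerate}
Then, for a.e.\ $t$, inequality \eqref{GX} holds almost surely for all $v\in V$.
\end{corollary}

\section{The impact of a spike variation on the state}

We begin with the linearized equation. The case $r=1$ of the next lemma is what
makes the two-copy terms negligible on small events.

\begin{lemma}\label{flow}
For $r=1,2$ we have $\sup_{t\le s\le T}\|Y^{t,\xi}_s\|_r\le K\|\xi\|_r$.
\end{lemma}

\begin{proof}
We have $|b'(s)Y_s|+|\sigma'(s)Y_s|\le K(|Y_s|+\|Y_s\|_1)$, so the case $r=2$
follows from \eqref{gron}. For $A\in\F_t$, multiply \eqref{lin} by $\one_A$, and
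apply It\^o's isometry and Gronwall's inequality to $\E[\one_A|Y_s|^2]$. As $A$
is arbitrary, this gives
\[
\E\big[|Y_s|^2\,\big|\,\F_t\big]
\le K|\xi|^2+K\int_t^s\|Y_\theta\|_1^2\,d\theta .
\]
Taking square roots, then expectations, and squaring again, we obtain
$\|Y_s\|_1^2\le K\|\xi\|_1^2+K\int_t^s\|Y_\theta\|_1^2\,d\theta$. Gronwall's
inequality finishes the proof.
\end{proof}

Now fix $v\in\U$ and put $\beta_t=\Delta b(t;v_t)$. Since
$|\beta_t|\le K|v_t-u_t|$, we have $\sup_t\|\beta_t\|_8<\infty$. For
$0\le\tau<\tau+\e\le T$, let $v^\e$ equal $v$ on $[\tau,\tau+\e]$ and $u$
elsewhere. Let $X^\e$ be its state, and put $Z=X^\e-X$. Constants may depend on
$u$ and $v$, but not on $\e$.

\begin{lemma}\label{spike}
Let $\tau$ be a Lebesgue point of $\beta$ in $L^4$, and let
$Y=Y^{\tau,\beta_\tau}$. As $\e\downarrow0$,
\begin{align}
\sup_{0\le t\le T}\|Z_t\|_8&\le K\e,\label{z1}\\
\sup_{\tau\le t\le\tau+\e}\|Z_t-(t-\tau)\beta_\tau\|_4&=o(\e),\label{z2}\\
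\sup_{\tau+\e\le t\le T}\|Z_t-\e Y_t\|_4&=o(\e).\label{z3}
\end{align}
\end{lemma}

\begin{proof}
The process $Z$ vanishes on $[0,\tau]$. By the Lipschitz condition,
\[
dZ_t=\big(\alpha_t+\beta_t\one_{[\tau,\tau+\e]}(t)\big)dt+\kappa_t\,dB_t
\qquad\text{with}\quad \|\alpha_t\|_8+\|\kappa_t\|_8\le K\|Z_t\|_8 .
\]
So \eqref{gron} gives \eqref{z1}. It follows that, for $t\in[\tau,\tau+\e]$, the
integrals of $\alpha$ and $\kappa$ over $[\tau,t]$ are $O(\e^{3/2})$ in $L^4$.
The left side of \eqref{z2} is therefore at most
$K\e^{3/2}+\int_\tau^{\tau+\e}\|\beta_s-\beta_\tau\|_4\,ds=o(\e)$.

On $[\tau+\e,T]$ the difference $D=Z-\e Y$ satisfies
\[
dD_t=\big\{b'(t)D_t+R_b[X_t](Z_t)\big\}dt
+\big\{\sigma'(t)D_t+R_\sigma[X_t](Z_t)\big\}dB_t .
\]
Both remainders are $O(\e^2)$ in $L^4$, by Lemma \ref{taylor} and \eqref{z1}.
Also $\|D_{\tau+\e}\|_4=o(\e)$, by \eqref{z2} and because
$Y_{\tau+\e}\to\beta_\tau$ in $L^4$. Now \eqref{gron} gives \eqref{z3}.
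\end{proof}

\section{Expansion of the cost functional}

The first lemma of this section identifies $\Gamma$ as the second-order
coefficient of the cost.

\begin{lemma}\label{expand}
Let $v\in\U$ be such that $\Delta H(t;v_t)$ is essentially bounded on
$[0,T]\times\Omega$. Then, for a.e.\ $\tau$,
\begin{equation}\label{exp}
J(v^\e)-J(u)=\E\int_\tau^{\tau+\e}\Delta H(t;v_t)\,dt
+\frac{\e^2}{2}\,\Gamma(\tau;v_\tau)+o(\e^2).
\end{equation}
\end{lemma}

\begin{proof}
The cost of $v^\e$ is integrable, because
$\Delta h(t;v_t)=\Delta H(t;v_t)-p_t\beta_t$ is integrable and the first
derivatives of $h$ and $\Phi$ grow linearly. Put $M_t=\Delta H_\mu(t;v_t)$ and
$\gamma_t=\Delta H_x(t;v_t)+\tE[\tilde M_t]$. By \eqref{weight} and Fubini's
theorem,
\[
\sup_t\|\gamma_t\|_2<\infty,\qquad
\E[\Delta H'(t;v_t)\eta]=\E[\gamma_t\eta]\quad(\eta\in L^2).
\]
In particular $\Gamma(t;v_t)=\E[\gamma_t\beta_t]+\Pi_t(\beta_t)$. Let $\tau$ be a
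Lebesgue point of $\beta$ in $L^4$ and of $\gamma$ in $L^2$.

Write $f^\e(t)$ for the value of $f$ at
$(t,X^\e_t,\PP_{X^\e_t},p_t,q_t,v^\e_t)$. It\^o's formula for $p_tZ_t$, together
with \eqref{adj1} and Fubini's theorem, yields
\[
\E[\Phi'(T)Z_T]=\E\int_\tau^T\Big\{p_t\big(b^\e(t)-b(t)\big)
+q_t\big(\sigma^\e(t)-\sigma(t)\big)-H'(t)Z_t\Big\}dt .
\]
Consequently
\[
J(v^\e)-J(u)=\E\int_\tau^T\big\{H^\e(t)-H(t)-H'(t)Z_t\big\}dt
+\E R_\Phi[X_T](Z_T).
\]
The integrand equals $\Delta H(t;v^\e_t)+\Delta H'(t;v^\e_t)Z_t+R^\e_t$, where
\[
R^\e_t=p_tR_b[X_t](Z_t)+q_tR_\sigma[X_t](Z_t)+R_h[X_t](Z_t)
\]
and the control in these remainders is frozen at $v^\e_t$. We arrive at the exact
formula
\begin{equation}\label{exact}
J(v^\e)-J(u)=\E\int_\tau^{\tau+\e}\big\{\Delta H(t;v_t)+\gamma_tZ_t\big\}dt
+\int_\tau^T\E R^\e_t\,dt+\E R_\Phi[X_T](Z_T).
\end{equation}

By \eqref{z2} and the choice of $\tau$,
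\[
\E\int_\tau^{\tau+\e}\gamma_tZ_t\,dt
=\int_\tau^{\tau+\e}(t-\tau)\E[\gamma_t\beta_\tau]\,dt+o(\e^2)
=\frac{\e^2}2\E[\gamma_\tau\beta_\tau]+o(\e^2).
\]
For fixed $t>\tau$ we have $v^\e_t=u_t$ when $\e$ is small, and $Z_t/\e\to Y_t$
in $L^4$ by \eqref{z3}. Lemma \ref{taylor} and \eqref{z1} then give, for
a.e.\ $t>\tau$,
\[
\e^{-2}\E R^\e_t\to\tfrac12\E[H''(t)(Y_t)],\qquad
\e^{-2}|\E R^\e_t|\le K\big(1+\|p_t\|_2+\|q_t\|_2\big).
\]
In the same way $\e^{-2}\E R_\Phi[X_T](Z_T)\to\frac12\E[\Phi''(T)(Y_T)]$. By
dominated convergence, the last two terms of \eqref{exact} add up to
$\frac{\e^2}2\Pi_\tau(\beta_\tau)+o(\e^2)$.
\end{proof}

The second lemma compares the form $\Pi_t$ with the matrix $P_t$. It is needed
only for part (iii) of the theorem.

\begin{lemma}\label{diag}
There is a constant $K$ such that, for all $t$ and all $\xi\in L^4(\F_t)$,
\[
\big|\Pi_t(\xi)-\E[\xi^*P_t\xi]\big|\le K\|\xi\|_1\|\xi\|_2 .
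\]
\end{lemma}

\begin{proof}
Put $Y=Y^{t,\xi}$, $\delta=\|\xi\|_1\|\xi\|_2$ and
$F_s=H_{xx}(s)+\tE[\tilde H_{y\mu}(s)]$. The function
$\rho_s=1+\|p_s\|_2+\|q_s\|_2+\|P_s\|_2+\|Q_s\|_2$ is integrable on $[0,T]$, and
$\|Y_s\|_1\|Y_s\|_2\le K\delta$ by Lemma \ref{flow}. By Fubini's theorem,
\[
\E[H''(s)(Y_s)]-\E[Y_s^*F_sY_s]
=2\E\tE[H_{x\mu}(s)(Y_s,\tilde Y_s)]
+\E\tE\bE[H_{\mu\mu}(s)(\tilde Y_s,\bar Y_s)].
\]
The second derivatives of $H$ are bounded by $K(1+|p_s|+|q_s|)$, so the right
side is at most $K\rho_s\delta$ in absolute value. The terminal term is treated
in the same way, and we get
\begin{equation}\label{d1}
\Big|\Pi_t(\xi)-\E\Big\{Y_T^*P_TY_T+\int_t^TY_s^*F_sY_s\,ds\Big\}\Big|
\le K\delta .
\end{equation}

Next write \eqref{lin} as
$dY=(b_xY+\alpha)\,ds+\sum_j(\sigma^j_xY+\kappa^j)\,dB^j$, where
$\alpha=\tE[b_\mu\tilde Y]$ and $\kappa^j=\tE[\sigma^j_\mu\tilde Y]$ are bounded
by $K\|Y_s\|_1$. By It\^o's formula and \eqref{adj2}, the drift of $Y^*PY$ is
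$-Y^*FY+\zeta$, where
\[
\zeta=\alpha^*PY+Y^*P\alpha+\sum_j\Big\{\kappa^{j*}(P\sigma_x^j+Q^j)Y
+Y^*(\sigma_x^{j*}P+Q^j)\kappa^j+\kappa^{j*}P\kappa^j\Big\}.
\]
Every term of $\zeta$ contains $\alpha$ or $\kappa$, so
$\E|\zeta_s|\le K\rho_s\delta$. The local martingale part is a martingale: the
square root of its bracket is integrable, because $\sup_s|Y_s|\in L^4$ and $P,Q$
are square integrable. Hence the expectation in \eqref{d1} equals
$\E[\xi^*P_t\xi]+\E\int_t^T\zeta_s\,ds$, and the lemma follows.
\end{proof}

\section{Proofs of the maximum principles}

\begin{proof}[Proof of Theorem \ref{main}]
We first prove each assertion for a fixed value $v$ and a.e.\ $t$.

(i) Let $v\in U$ and $\ell\in\mathbb N$. Let $w_t=v$ on the event
$\{-\ell\le\Delta H(t;v)<0\}$, and $w_t=u_t$ off it. Apply \eqref{exp} to $w$,
divide by $\e$, and let $\e\downarrow0$. Optimality gives
$\E[\Delta H(t;w_t)]\ge0$ for a.e.\ $t$, so that this event is null. Now let
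$\ell\to\infty$.

(ii) Optimality and \eqref{exp} show at once that
\begin{equation}\label{key}
\Gamma(t;w_t)\ge0\ \text{ for a.e.\ }t,\quad
\text{whenever $w\in\U$ and $\Delta H(t;w_t)=0$ for a.e.\ $(t,\omega)$.}
\end{equation}
Take $w\equiv v\in V$.

(iii) Let $v\in V$ and $\ell\in\mathbb N$. Split $\R$ into intervals
$C_1,\dots,C_\ell$, each of standard Gaussian measure $1/\ell$. For $t>0$ the
events
\[
A^j_t=\big\{S(t;v)<0,\ B^1_t/\sqrt t\in C_j\big\},\qquad j=1,\dots,\ell,
\]
partition $\{S(t;v)<0\}$, and each has probability at most $1/\ell$. Fix $j$, and
let $w_t=v$ on $A=A^j_t$ and $w_t=u_t$ off it. Then \eqref{key} applies to $w$.
With $\xi=\Delta b(t;w_t)=\one_A\Delta b(t;v)$ we obtain, for a.e.\ $t$,
\begin{align*}
0\le\Gamma(t;w_t)
&=\E[\one_AS(t;v)]+\E\tE\big[\one_A\Delta H_\mu(t;v)\tilde\xi\,\big]
+\Pi_t(\xi)-\E[\xi^*P_t\xi]\\
&\le\E[\one_AS(t;v)]+K\|\one_AN_t\|_1\|\one_AN_t\|_2\\
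&\le\E[\one_AS(t;v)]+K\ell^{-1/2}\,\E[\one_AN_t^2].
\end{align*}
The second line uses \eqref{weight} and Lemma \ref{diag}, and the third uses the
Cauchy--Schwarz inequality. The constant does not depend on $j$ or $\ell$.
Summing over $j$, we find that the negative part of $S(t;v)$ satisfies
\[
\E[S(t;v)^-]\le K\ell^{-1/2}\,\E[N_t^2].
\]
Letting $\ell\to\infty$ gives $S(t;v)\ge0$ a.s., for a.e.\ $t$.

It remains to make the null sets independent of $v$. Discard those that belong to
countable dense subsets of $U$ and of $V$. For fixed $(t,\omega)$ and
$\eta\in L^2$, the quantities $\Delta H_x(t;v)$ and $\Delta H'(t;v)\eta$ are
continuous in $v$. Indeed, by Taylor's formula in $x$ and by \eqref{tay},
respectively, they are limits, uniformly in $v$, of difference quotients that are
continuous in $v$. Moreover $\Delta b(t;v)$ is Lipschitz in $v$, uniformly in
$\omega$. Hence $\Delta H(t;\cdot)$ and $S(t;\cdot)$ are continuous. So is
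$\Gamma(t;\cdot)$, by \eqref{weight}, dominated convergence and the continuity of
$\Pi_t$. The three inequalities therefore extend from the dense subsets to all of
$U$ and $V$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In case (a) we have $\Delta H_\mu=0$ and $\hat P=P$, so \eqref{GX} is (iii). In
case (b) the coefficients of \eqref{adj1}, and then those of \eqref{adjGX}, are
deterministic. Thus $p$ and $\hat P$ are deterministic, and $q$ and $\hat Q$
vanish. For $\xi\in\R^n$, the solution of \eqref{lin} is the deterministic
solution of $\dot Y=\hat bY$. Differentiating $Y^*\hat PY$ gives
$\Pi_t(\xi)=\xi^*\hat P_t\xi$, so \eqref{GX} is (ii).
\end{proof}

\begin{remark}\label{counter}
We finish by checking that \eqref{GX} fails in general. The three problems below
satisfy Hypothesis \ref{H} and \cite[Hypothesis 3.1]{GX}. In each of them $V$ has
positive measure, as \cite{GX} requires. Let $e_1,e_2$ be the standard basis of
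$\R^2$.

\smallskip
(1) \emph{The adjoint process $\hat P$.} In Example \ref{ex1}, $V=U$,
$\Delta b=ve_1$ and $\Delta H_x=\Delta H_\mu=0$. The only nonzero coefficients in
\eqref{adjGX} are $\hat\sigma=e_2e_1^*$, $H_{xx}=e_1e_1^*$ and
$H_{\mu\mu}=-e_2e_2^*$. So $\hat Q=0$, and $\hat P$ solves
\[
-\frac{d\hat P}{dt}=(\hat P^{22}+1)\,e_1e_1^*-e_2e_2^*,\qquad \hat P_3=0 .
\]
With $s=3-t$ this gives $\hat P_t=\operatorname{diag}(s-s^2/2,\,-s)$. The left
side of \eqref{GX} is the number $(s-s^2/2)v^2$, which is negative for $t<1$ and
$v\ne0$. By contrast, $P_t=\operatorname{diag}(s,0)$ and
$\Gamma(t;v)=S(t;v)=sv^2$.

\smallskip
(2) \emph{The middle term.} In Example \ref{ex2}, $V=U$. Since $h$ vanishes
identically when the control is $0$, we have $\hat P=P=0$ and $\Pi=0$. Also
$\Delta b=ve_1$, $\Delta H_x=0$ and
$\Delta H_\mu=v\,G_{x_1}(t,X_t)\,G_x(t,\tilde X_t)$. As
$\E[e^{t/2}\cos B_t]=1$, the left side of \eqref{GX} is
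\[
v^2e^{t/2}\cos B_t .
\]
For every $t>0$ and $v\neq0$ it is negative with positive probability. By
contrast, $\Gamma(t;v)=v^2$ and $S(t;v)=0$.

\smallskip
(3) \emph{The range of $v$.} Take $n=1$, $T=1$, $x_0=0$, $U=[-1,1]$,
$b=(v^+)^2$, $\sigma=0$, $h=(v^+)^2-x^2/2$ and $\Phi=0$. Every state is
nondecreasing with values in $[0,1]$, so
$J(v)=\E[X_1-\frac12\int_0^1|X_t|^2dt]\ge0$. Thus $u\equiv0$ is optimal, $p=0$,
and $u$ is singular on $V=[-1,0]$. At $v=1\notin V$ the left side of \eqref{GX}
is $\hat P_t=t-1$, which is negative for $t<1$.

\smallskip
The failures (1) and (2) have a common source. In \cite[Lemma 5.4]{GX} and the
computation that follows it, the independent copy of the first variation is
treated as the variation itself. In the final localization to an event $A$, the
middle term is treated as linear in $\one_A$, although it carries the factor
$\one_A(\omega)\one_A(\tilde\omega)$. This factor is the reason why that term
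drops out of (iii).
\end{remark}

\end{document}
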